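# The Price of Rank Preservation in Fair and Robust Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Demographic parity (DP) is usually enforced by a transformation that preserves ranks within each group. For Cauchy and Tukey losses, the best such transformation has only been shown to be optimal among rank-preserving rules. We determine what this restriction costs relative to the best of *all* fair predictors. For deterministic transformations the cost is unbounded. If the nondecreasing transformation is drawn at random, the worst-case ratio of excess risks is exactly $1/p$, where $p$ is the share of the smallest group. The upper bound holds whenever the excess loss is convex and then concave, and it is sharp for both Cauchy and Tukey losses. A version of order $1/p$ needs no assumption on the data and controls the whole error distribution, hence all standard robust losses at once. For bounded losses and arbitrarily small groups, a fair excess risk $\varepsilon$ grows to at most $(1+o(1))\,\varepsilon\log(1/\varepsilon)$, which is also sharp. A linear program learns the best randomized transformation at rate $n^{-1/2}$.

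## 1. Introduction

### 1.1. Background and Motivation

A regression method used for decisions about people is often asked to meet three requirements. Its predictions should have the same distribution in every demographic group. Its loss should tolerate gross errors. And the fairness correction should not place a lower-scoring person above a higher-scoring member of the same group.

Cui, Ji, Su and Zhao (2026) address all three. They fit a robust score, replace it by its within-group rank, and learn a common quantile function. Their Theorem 4.2 shows that the population version has the least risk among fair predictors that preserve ranks. Their stated goal, problem (3) of that paper, is the least risk among all fair predictors. The two problems agree for convex losses under additive noise. For the nonconvex Cauchy and Tukey losses, their relation is left open.

We show that the gap can be enormous. The best fair predictor may be almost perfect while every rank-preserving one makes a gross error on most of the population. It would be natural to conclude that order has to be sacrificed. Our main results show that it is enough to give up determinism.

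### 1.2. Our Contributions

We study *lottery predictors*, which apply a randomly drawn nondecreasing map to the score. Under such a predictor, a higher score always receives a stochastically higher prediction.

**(i) A Transformation for All Losses:** Every fair predictor $G$ can be replaced by a fair lottery predictor $G'$, based on the conditional median, such that
$$P(|G'-Y|>5t)\le \frac6p\,P(|G-Y|>t)\qquad\text{for all }t\ge0.$$
No model, moment or smoothness condition is needed (Theorem 4.1 and Corollary 4.2).

**(ii) The Exact Price:** When the excess loss is convex and then concave, the best fair lottery has at most $1/p$ times the excess risk of the best fair predictor. For Cauchy and Tukey losses this constant is optimal, whatever the group shares (Theorem 4.4). For two equal groups, randomization therefore lowers the price from infinity to exactly 2.

**(iii) Arbitrarily Small Groups:** A second transformation keeps each group's prediction distribution unchanged and loses only a logarithmic factor. We identify its sharp leading constant (Theorem 4.5).

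**(iv) Estimation:** We learn the best fair lottery at rate $n^{-1/2}$, without smoothness assumptions on its quantile function (Theorem 4.6).

### 1.3. Related Work

**Fair Regression.** Chzhen et al. (2020) and Le Gouic et al. (2020) solved the squared-loss problem with Wasserstein barycenters. Chzhen and Schreuder (2022) emphasized that the solution preserves order. Feng et al. (2026) proved that a rank-preserving rule is optimal among all fair rules when the conditional risk has a negative mixed derivative. Under additive noise this is a convexity condition, and it excludes Cauchy and Tukey losses. Agarwal et al. (2019) use randomized predictors for general Lipschitz losses, but do not study the cost of preserving order. Hu et al. (2023) give conditions under which constrained optima preserve ranks. Divol and Gaucher (2024) show that order generally fails when the sensitive attribute cannot be used. We know of no earlier bound on the price of rank preservation for redescending losses.

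**Transport and Monotonicity.** Concave costs are known to favor nonmonotone transport (Gangbo and McCann, 1996; McCann, 1999). Our deterministic counterexample is a form of the classical book-shifting example. Dyadic couplings are a standard tool for bounding transport costs (Dereich et al., 2013); Theorem 4.1 needs one that is stochastically monotone and has no loss at cell boundaries.

The transformation in Theorem 4.5 is isotonic distributional regression (Henzi et al., 2021; Arnold and Ziegel, 2023), applied to a predictor's own outputs. We analyze it with the Hardy–Littlewood maximal inequality. Making a rule monotone while keeping its output distribution parallels ironing in mechanism design (Hartline and Lucier, 2010), where the objective is linear.

## 2. Preliminaries

### 2.1. Robust Regression

Let $(\boldsymbol X,S,Y)$ consist of covariates, a group label $S\in\{1,\dots,k\}$ with $k\ge2$, and a real response. Write $p_s=P(S=s)>0$ and $p=\min_s p_s\le 1/2$. The symbols $P_s$ and $\mathbb E_s$ denote conditioning on $S=s$.

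A *score* is a real variable $Z=f(\boldsymbol X,S)$. A *predictor* is a real variable $G=g(\boldsymbol X,S,V)$, where the seed $V$ is uniform on $(0,1)$ and independent of the data. Its risk is $\mathcal R(G)=\mathbb E L(G,Y)$. Our main examples have $L(a,y)=\rho(a-y)$, with $\rho$ the Huber loss, the least absolute deviation (LAD) loss, or one of the following:

- Cauchy loss: $\rho(u)=\log(1+\kappa^2u^2)$.
- Tukey loss, scaled to have maximum one: $\rho(u)=1-(1-u^2/c^2)_+^3$.

A *profile* is an even continuous function $h\not\equiv0$ that is nondecreasing on $[0,\infty)$ and has $h(0)=0$. For a score $Z$ and a profile $h$, put
$$\mathcal E(G)=\mathbb E\,h(G-Z).$$

This quantity is the excess risk in the additive model of Cui et al.,
$$Y=f_0(\boldsymbol X,S)+\eta,\qquad \eta\text{ independent of }(\boldsymbol X,S).\tag{1}$$
Whenever we use (1), we take $\eta$ symmetric and unimodal, possibly zero, with $\mathbb E\rho(\eta)<\infty$. Then
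$$h(u)=\mathbb E\rho(u-\eta)-\mathbb E\rho(\eta)\tag{2}$$
is a profile, because $P(|u-\eta|>t)$ is nondecreasing in $|u|$. With $Z=f_0(\boldsymbol X,S)$ we have $\mathcal E(G)=\mathcal R(G)-\mathcal R(f_0)$.

### 2.2. Motivation

**Definition 2.1** (Fairness and Rank Preservation). A predictor is *fair*, or satisfies DP, if its law under $P_s$ does not depend on $s$. It is *rank-preserving* if it equals $T_S(Z)$ for nondecreasing maps $T_1,\dots,T_k$.

Let $\mathcal E_{\rm fair}$ be the infimum of $\mathcal E$ over fair predictors. Let $\mathcal E_{\rm rank}$ be the infimum over fair rank-preserving predictors. The first is the quantity one would like to attain. The second is the target of rank-based post-processing.

## 3. Methodology

### 3.1. Lottery Predictors

**Definition 3.1** (Lottery Predictor). A lottery predictor has the form $T_S(Z,V)$, where $T_s(\cdot,v)$ is nondecreasing for all $s$ and $v$. As with quantile functions, infinite values are allowed on a null set. Let $\mathcal E_{\rm lot}$ be the infimum of $\mathcal E$ over fair lottery predictors.

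Clearly $\mathcal E_{\rm fair}\le\mathcal E_{\rm lot}\le\mathcal E_{\rm rank}$. A fair lottery can be deployed in two ways.

- **One shared seed.** No two members of a group are ever reversed, and DP holds on average over the seed.
- **Independent seeds.** DP holds in the population, and a higher score has at least the same chance of clearing every threshold.

Call a Markov kernel $K$ *monotone* if $K(z,(a,\infty))$ is nondecreasing in $z$ for every $a$. Taking $T(z,v)$ to be the $v$-quantile of $K(z,\cdot)$ shows that lotteries and monotone kernels describe the same rules. Compositions and mixtures of monotone kernels are monotone.

### 3.2. Toy Example: Suboptimality of Deterministic Rank Preservation

Take two equal groups, $Y=Z$, and Tukey loss with $c=1/2$. Let $Z$ be uniform on $(0,99)$ in group 1 and on $(1,100)$ in group 2.

A fair rank-preserving rule gives the same prediction to two people of equal rank. Their scores differ by one, so one of them incurs the maximal loss. The risk is at least $0.5$.

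Moving the group-1 scores in $(0,1)$ to $(99,100)$ is fair and has risk $1/198\approx0.005$. However, it gives the highest predictions to the lowest scores.

Now keep the score with probability $0.99$. Otherwise ignore it, and draw uniformly from $(99,100)$ in group 1 or from $(0,1)$ in group 2. This is a lottery predictor. Its output is uniform on $(0,100)$ in both groups, and its risk is at most $0.01$.

The failure of deterministic rules extends to every sublinear profile.

**Proposition 3.2.** *Let $h(u)=o(u)$ as $u\to\infty$. For any group shares and any $D,\varepsilon>0$, there are scores, uniformly distributed in each group, with*
$$\mathcal E_{\rm fair}\le\varepsilon,\qquad \mathcal E_{\rm rank}\ge(1-\max_sp_s)\,h(D/2).$$

With $k$ equal groups, Tukey loss and no noise, every fair rank-preserving rule can thus have risk at least $1-1/k$ while the fair optimum is nearly zero.

### 3.3. Estimation Procedure

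Suppose each group has $n$ labeled and $n$ unlabeled independent observations, and the shares $p_s$ are known. Predictions lie on the grid $\{0,B/n,\dots,B\}$.

**Step 1: Robust Regression.** Fit a score $f$ on separate data. Sort the labeled observations of group $s$ by score, and call their responses $Y_{s,1},\dots,Y_{s,n}$.

**Step 2: Optimal Lottery Learning.** Choose probability vectors $\widehat K_s(j,\cdot)$ on the grid to minimize
$$\sum_s\frac{p_s}{n}\sum_{j=1}^n\sum_aK_s(j,a)L(a,Y_{s,j}).\tag{3}$$
The constraints are that $\sum_{a>t}K_s(j,a)$ is nondecreasing in $j$ for each $t$, and that $\sum_jK_s(j,a)$ does not depend on $s$. This is a linear program with $O(kn^2)$ variables and constraints.

**Step 3: Prediction.** For a new member of group $s$, let $R$ count the unlabeled scores of that group below the new score. Set $\widehat U=(R+V')/(n+1)$, with $V'$ an independent uniform variable. Draw $\widehat G$ from $\widehat K_s(\lceil n\widehat U\rceil,\cdot)$.

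The use of randomized ranks to obtain exact parity follows Chzhen and Schreuder (2022).

## 4. Theoretical Results

### 4.1. A Transformation for All Losses

The resampling in the toy example is too coarse in general, since errors at many distances must be controlled together. Our first theorem provides this control.

**Theorem 4.1** (Universal Transformation). *Let $Z$ be any score and $G$ any fair predictor. Put $\delta_s(t)=P_s(|G-Z|>t)$. There is a fair lottery predictor $G'$ such that, for all $s$ and $t\ge0$,*
$$P_s(|G'-Z|>3t)\le\delta_s(t)+2\sum_{s'=1}^k\delta_{s'}(t).\tag{4}$$
*In particular, $P(|G'-Z|>3t)\le(1+2/p)\,P(|G-Z|>t)$.*

**Corollary 4.2** (Distribution-Free Risk Bounds). *For any law of $(\boldsymbol X,S,Y)$, this predictor satisfies the following for all $t\ge0$.*

*(i) If $Z$ is a conditional median of $Y$ given $(\boldsymbol X,S)$, then*
$$P(|G'-Y|>5t)\le\frac6p\,P(|G-Y|>t).$$

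*(ii) For an arbitrary score,*
$$P(|G'-Y|>7t)\le\frac3p\big\{P(|G-Y|>t)+P(|Z-Y|>t)\big\}.$$

*Consequently $\mathcal R(G')\le(150/p)\mathcal R(G)$ in case (i), and $\mathcal R(G')\le(147/p)\{\mathcal R(G)+\mathcal R(Z)\}$ in case (ii). These bounds hold simultaneously for Cauchy, Huber, LAD and Tukey losses with all tuning constants.*

The noise may be skewed, heteroscedastic and arbitrarily heavy-tailed. Part (ii) covers ranking by the unconstrained risk minimizer, for which $\mathcal R(Z)\le\mathcal R(G)$. The numerical constants are not optimized. The noiseless case of Theorem 4.4(ii) shows that the order $1/p$ is necessary.

### 4.2. The Exact Price of Rank Preservation

**Assumption 4.3** (Convex–Concave Profile). We have $h(u)=\int_0^{|u|}\psi$, where $\psi\ge0$ is bounded. For some $u_0\in[0,\infty]$, the function $\psi$ is nondecreasing up to $u_0$ and nonincreasing from $u_0$ on.

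This is the usual shape of an influence function. The profile (2) has it in each of the following cases.

- **No noise, with any of the four losses.** Here $h=\rho$.
- **Gaussian noise, with any of the four losses.** Gaussian convolution does not increase the number of sign changes (Karlin, 1968). For $b>0$, the function $\rho'-b$ has at most two sign changes, so the same holds for $h'-b$. Since $h'(0)=0$, a dip of $h'$ between two larger values on $(0,\infty)$ would produce three.
- **Cauchy loss with Cauchy noise of scale $\gamma$.** The Poisson integral formula gives $h(u)=\log\{1+\kappa^2u^2/(1+\kappa\gamma)^2\}$.

**Theorem 4.4** (Exact Price). *(i) Under Assumption 4.3, for every integrable score,*
$$\mathcal E_{\rm lot}\le\frac1p\,\mathcal E_{\rm fair}.$$

*(ii) Let $h$ be any profile with $h(2u)/h(u)\to1$ as $u\to\infty$. For any group shares and any $\varepsilon>0$, there are bounded scores with bounded densities such that*
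$$\mathcal E_{\rm lot}>\Big(\frac1p-\varepsilon\Big)\mathcal E_{\rm fair}.$$

Part (ii) applies to Cauchy and Tukey losses under every noise law allowed in (1). For Cauchy loss $h(u)\sim2\log u$, and for Tukey loss $h$ has a positive finite limit. In the three cases listed above, the worst-case price for these losses is therefore exactly $1/p$.

For a profile outside Assumption 4.3 with $h(3u)\le C_hh(u)$, Theorem 4.1 still gives the factor $C_h(1+2/p)$. We do not know whether $1/p$ is valid for every profile.

### 4.3. Risk Bounds for Arbitrarily Small Groups

Let $\Psi(x)=x\log(e/x)$ on $[0,1]$, with $\Psi(0)=0$.

**Theorem 4.5** (Logarithmic Price). *(i) For any score $Z$ and predictor $G$, there is a lottery predictor $G'$ with the same law as $G$ in each group such that, for all $s$, all $t\ge0$ and either sign,*
$$P_s\big(\pm(G'-Z)>t\big)\le\Psi\Big(P_s\big(\pm(G-Z)>t\big)\Big).\tag{5}$$

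*(ii) If $\sup h=1$, this predictor satisfies $\mathcal E(G')\le\mathcal E(G)\log\{2e/\mathcal E(G)\}$. Moreover, as $\varepsilon\to0$,*
$$\sup\{\mathcal E_{\rm lot}:\mathcal E_{\rm fair}\le\varepsilon\}=(1+o(1))\,\varepsilon\log(1/\varepsilon),$$
*where the supremum is over group shares and score distributions. Two groups suffice for the lower bound.*

For bounded losses, a nearly perfect fair predictor thus always yields a nearly perfect fair lottery, however many groups there are.

### 4.4. Convergence Analysis

We condition on the data used in Step 1, so the score is fixed.

**Theorem 4.6** (Convergence Rate). *Suppose $L(\cdot,y)$ is $c_L$-Lipschitz, $\mathbb E|L(0,Y)|<\infty$, and the score has a continuous distribution function in each group.*

*(i) Given the samples, $\widehat G$ is a lottery predictor. It satisfies DP exactly when probabilities include the unlabeled samples.*

*(ii) For an absolute constant $C$ and every fair lottery predictor $G$ with values in $[0,B]$,*
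$$\mathbb E\mathcal R(\widehat G)\le\mathcal R(G)+Cc_LB/\sqrt n.$$

*(iii) Suppose also that model (1) holds, its profile satisfies Assumption 4.3, and $f$ takes values in $[0,B]$. With $\mathcal R_{\rm fair}$ the infimum of the risk over all fair predictors,*
$$\mathbb E\mathcal R(\widehat G)-\mathcal R(f_0)\le\frac{\mathcal R_{\rm fair}-\mathcal R(f_0)}p+\frac{2c_L}p\|f-f_0\|_{L_1}+\frac{Cc_LB}{\sqrt n}.$$

The comparison class in (ii) contains every fair rank-preserving transformation of the score with values in $[0,B]$. Allowing lotteries therefore loses at most the $n^{-1/2}$ term.

## 5. Extension to Conditional Demographic Parity

Let $W$ be a legitimate covariate with finitely many values. Conditional DP requires $G$ to be independent of $S$ given $W$. We let the maps of a lottery depend on $(S,W)$.

The problem then separates over strata. Theorems 4.1 and 4.4 hold in each stratum that contains at least two groups, with $p$ replaced by the smallest positive value of $P(S=s\mid W=w)$. A stratum with one group needs no correction.

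Theorem 4.5(i) can be applied in each cell $(s,w)$, and it leaves the prediction law in that cell unchanged. It therefore preserves every criterion that depends only on these laws. This includes conditional DP and each level of the Wasserstein unfairness measure used by Cui et al. For profiles with $\sup h=1$, the logarithmic bound holds along the entire trade-off curve between excess risk and unfairness.

## Impact Statement

This work is theoretical. With independent seeds, a lottery may give different outcomes to people with equal scores. With a shared seed, parity holds only on average. Proposition 3.2 shows that insisting on exact order and exact parity for every seed can be very costly. Whether randomization is acceptable depends on the application.

## A. Proof of Proposition 3.2

*Proof.* For an integer $n\ge k$, let $Z=SD+nDU$, with $U$ uniform on $(0,1)$ and independent of $S$. The predictor $Z\bmod nD$ is fair. It moves at most a fraction $k/n$ of the population, each by $nD$. Hence $\mathcal E_{\rm fair}\le kh(nD)/n$, which tends to zero.

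Suppose $T_S(Z)$ is fair and rank-preserving. The functions $u\mapsto T_s(sD+nDu)$ are nondecreasing and have the same distribution. They therefore agree almost everywhere with one quantile function $Q$. For each $u$, at most one $s$ satisfies $|Q(u)-sD-nDu|<D/2$. Integrating over $U$ and $S$ gives the lower bound. $\square$

## B. Proof of Theorem 4.1

*Proof.* First suppose that $Z$ and $G$ take values in $\{0,\dots,N-1\}$, where $N$ is a power of two. A *cell* is a dyadic interval $[a,c)$ of this set. Let $\nu$ be the common law of $G$ in all groups. Monotone kernels defined on a finite set are extended to $\mathbb R$ as step functions.

For an integer $0<b<N$, let $\lambda(b)$ be the largest power of two dividing $b$. Say that $b$ *separates* $z$ and $g$ if $\min(z,g)<b\le\max(z,g)$. We will use the following fact:
$$\text{at most one }b\text{ separating }z\text{ and }g\text{ has }\lambda(b)\ge|g-z|.\tag{6}$$
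Indeed, two such integers would differ by at least $|g-z|$, but both lie among $|g-z|$ consecutive integers.

**Step 1: Monotone binary search.** Work within group $s$. Put
$$Z_b=\begin{cases}G,&|G-Z|\le\lambda(b),\\ Z,&\text{otherwise},\end{cases}\qquad A(b)=P_s(Z_b<b),$$
with $A(0)=0$ and $A(N)=1$. The array $A$ need not be monotone.

Given $Z=z$, draw $U$ uniformly from $(P_s(Z<z),P_s(Z\le z)]$. Then $U$ is uniform, and $Z$ is a nondecreasing function of $U$.

Start from $[0,N)$. At a cell with midpoint $b$, go to the left child if $U\le A(b)$ and to the right child otherwise. Let $Z'$ be the point reached. It is nondecreasing in $U$, so the kernel from $Z$ to $Z'$ is monotone. By induction, every visited cell $[a,c)$ satisfies
$$A(a)<U\le A(c).\tag{7}$$

**Step 2: Displacement of the search.** Suppose $Z'-Z>t$. By (7), the integer $b=Z'$ satisfies $Z<b-t$ and $U>A(b)$. For fixed $b$, the event $\{Z<b-t\}$ is an initial interval of values of $U$. Thus
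$$P_s(Z<b-t,\ U>A(b))=\big(P_s(Z<b-t)-P_s(Z_b<b)\big)_+\le P_s(Z<b-t,\ Z_b\ge b).$$
On the last event, $G-Z>t$, the integer $b$ separates $Z$ and $G$, and $\lambda(b)\ge|G-Z|$. By (6), these events are disjoint for different $b$. Summing gives $P_s(Z'-Z>t)\le P_s(G-Z>t)$.

If $Z-Z'>t$, take $b=Z'+1$ instead. The same argument gives
$$P_s(Z>b-1+t,\ U\le A(b))\le P_s(Z>b-1+t,\ Z_b<b).$$
The events on the right are disjoint and imply $Z-G>t$. Therefore
$$P_s(|Z'-Z|>t)\le\delta_s(t).\tag{8}$$

**Step 3: Discrepancy on cells.** Let $m_s$ be the law of $Z'$ in group $s$. We claim that for each cell length $\ell$,
$$\sum_{|I|=\ell}\big(m_s(I)-\nu(I)\big)_+\le2\delta_s(\ell).\tag{9}$$
Define
$$\chi(b)=\big(\mathbb I\{Z<b\}-\mathbb I\{G<b\}\big)\,\mathbb I\{|G-Z|>\lambda(b)\},\qquad\chi(0)=\chi(N)=0.$$
Then $A(b)-P_s(G<b)=\mathbb E_s\chi(b)$. For $I=[a,c)$, (7) gives $m_s(I)\le(A(c)-A(a))_+$. Hence
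$$\big(m_s(I)-\nu(I)\big)_+\le\mathbb E_s\big(\chi(c)-\chi(a)\big)_+.$$

Consider $\chi$ on the multiples of $\ell$. It vanishes there if $|G-Z|\le\ell$. Otherwise, by (6), it is plus or minus the indicator of an interval with at most one point removed. Its positive increments then sum to at most two. This proves (9).

**Step 4: A common target law.** Put $M(I)=\max_sm_s(I)$. If $I$ has children $I_0,I_1$, then $M(I)\le M(I_0)+M(I_1)$. Set $\alpha([0,N))=1$ and define recursively
$$q(I)=\frac{M(I)}{M(I_0)+M(I_1)},\qquad\alpha(I_0)=\alpha(I_1)=q(I)\alpha(I),$$
with $0/0=1$. Then $0\le\alpha\le1$. The set function $\nu'(I)=\alpha(I)M(I)$ is additive over children, so it defines a probability law.

Let $e_s(I)=\alpha(I)\{M(I)-m_s(I)\}\ge0$. Direct substitution gives
$$e_s(I_0)+e_s(I_1)=e_s(I)+(1-q(I))\,\alpha(I)\,m_s(I).\tag{10}$$

**Step 5: Monotone resampling.** Given an input $z$ from group $s$, let a walker descend from $[0,N)$ according to these rules.

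- It starts *attached*. At a nonsingleton cell $I$, an attached walker detaches with probability $1-q(I)$.
- If it remains attached, it moves to the child containing $z$.
- Once detached, it stays detached and chooses children $I_i$ with probabilities proportional to $e_s(I_i)$. If both weights vanish, it goes left.

The output is the point reached. Use the same random choices at each cell for all inputs. Two walkers then separate only while both are attached, and the smaller input goes left. The kernel is therefore monotone.

Let $G'$ be the output for input $Z'$. By induction and (10), the walker enters $I$ attached with probability $\alpha(I)m_s(I)$ and detached with probability $e_s(I)$. These sum to $\nu'(I)$ in every group, so $G'$ is fair.

If $G'$ and $Z'$ lie in different cells of length $\ell$, the walker entered that level detached. By (9), this has probability
$$\sum_{|I|=\ell}e_s(I)\le\sum_{|I|=\ell}M(I)-1\le\sum_{s'}\sum_{|I|=\ell}\big(m_{s'}(I)-\nu(I)\big)_+\le2\sum_{s'}\delta_{s'}(\ell).$$
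For $0\le t\le N$, take the smallest cell length $\ell\ge t$. Then $\ell-1\le2t$, and so
$$P_s(|G'-Z'|>2t)\le2\sum_{s'}\delta_{s'}(t).$$
Together with (8), this proves (4). Larger $t$ is trivial.

**Step 6: General distributions.** Let $[z]_n$ denote $z$ clipped to $[-n,n]$ and rounded down to a multiple of $1/n$. After an affine change of scale, the finite case applies to $([Z]_n,[G]_n)$. It gives fair lotteries $G_n=T_{n,S}(Z,V)$. We take $T_{n,s}$ in quantile form, so that it is nondecreasing in both arguments.

By Helly's selection theorem and diagonalization, a subsequence of $T_{n,s}(z,v)$ converges in $[-\infty,\infty]$ for all $s$, all $z$ and all rational $v$. Let $T_s$ be the pointwise limit inferior along this subsequence. It is measurable and nondecreasing in both arguments. For fixed $z$, monotonicity gives convergence at every continuity point of $T_s(z,\cdot)$. Hence $G_n\to G'=T_S(Z,V)$ almost surely.

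Fatou's lemma, applied to both sides, gives (4) with $P_{s'}(|G-Z|\ge t)$ in place of each $\delta_{s'}(t)$. Applying this at $t'>t$ and letting $t'\downarrow t$ gives (4) itself. Letting $t\to\infty$ shows that $G'$ is finite almost surely. As a limit of fair predictors, it is fair.

Finally, average (4) over $s$ and use $\sum_s\delta_s(t)\le P(|G-Z|>t)/p$. $\square$

## C. Proof of Corollary 4.2

*Proof.* For (i), condition on $(\boldsymbol X,S)$ and the seed of $G$. Let $\pi$ be the conditional probability of $|G-Y|>t$.

If $|G-Z|>t$, then $\pi\ge1/2$ because $Z$ is a median. If $|G-Z|\le t$, then $|Z-Y|>2t$ implies $|G-Y|>t$. It follows that both $P(|G-Z|>t)$ and $P(|Z-Y|>2t)$ are at most $2\mathbb E\pi$. By Theorem 4.1,
$$P(|G'-Y|>5t)\le\{2(1+2/p)+2\}\,\mathbb E\pi\le(6/p)\,\mathbb E\pi.$$

For (ii), apply Theorem 4.1 at $2t$:
$$P(|G'-Y|>7t)\le(1+2/p)P(|G-Z|>2t)+P(|Z-Y|>t).$$
Now use $P(|G-Z|>2t)\le P(|G-Y|>t)+P(|Z-Y|>t)$ and $2+2/p\le3/p$.

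For the risk bounds, integrate against $d\rho(t)$. For each of the four losses, $\rho(u)/u^2$ is nonincreasing on $(0,\infty)$. Thus $\rho(5u)\le25\rho(u)$ and $\rho(7u)\le49\rho(u)$. $\square$

## D. Proof of Theorem 4.4(i)

We first treat subadditive costs. We then split a convex–concave profile exactly into a convex part and a subadditive part.

**Lemma D.1.** *Let $\omega$ be even, subadditive and nondecreasing on $[0,\infty)$, with $\omega(0)=0$. Let $Z$ and $G$ be random variables in a finite set $\Lambda\subset\mathbb R$, with $G$ independent of $S$. There are monotone kernels on $\Lambda$, one per group, that send $Z$ to a variable $G'$ independent of $S$ with*
$$\mathbb E\,\omega(G'-Z)\le\sum_s\mathbb E_s\,\omega(G-Z).$$

*Proof.* **Step 1: Duality.** Consider the finitely many tuples $T=(T_1,\dots,T_k)$ of nondecreasing maps from $\Lambda$ to itself. Minimize $\mathbb E\omega(G'-Z)$ over mixtures of these tuples, subject to the output laws of all groups being equal. This linear program is feasible, since constant maps are allowed.

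By duality, its value is the maximum, over functions $\varphi_s:\Lambda\to\mathbb R$ with $\sum_s\varphi_s=0$, of
$$\min_T\sum_s\mathbb E_sc_s(Z),\qquad c_s(z)=p_s\,\omega(T_s(z)-z)+\varphi_s(T_s(z)).$$
Fix such functions. It suffices to find one good tuple $T$.

**Step 2: An extremal tuple.** Put $C(z)=\sum_sc_s(z)$. Choose $T$ so that the vector $(C(z))_{z\in\Lambda}$, sorted in decreasing order, is lexicographically smallest. The identity maps give $C\equiv0$. Our choice therefore satisfies $C\le0$.

We claim that for every $s$ and all $x,y\in\Lambda$,
$$c_s(x)-c_s(y)\le\omega(x-y).\tag{11}$$
Suppose this fails for some $s,x,y$. Let $I$ consist of the points of $\Lambda$ between $x$ and $y$, inclusive. On $I$, replace $T_s$ by the constant $T_s(y)$, and replace every other $T_{s'}$ by the constant $T_{s'}(x)$. All maps remain nondecreasing.

For $z\in I$, both $\omega(z-x)$ and $\omega(z-y)$ are at most $\omega(x-y)$. Subadditivity and $\sum_{s'}p_{s'}=1$ give
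$$C^{\rm new}(z)\le c_s(y)+\sum_{s'\ne s}c_{s'}(x)+\omega(x-y)<C(x).$$
The maximum of $C$ on $I$ has strictly decreased, and the values outside $I$ are unchanged. This contradicts the choice of $T$ and proves (11).

**Step 3: Comparison with $G$.** By (11) and the independence of $G$ and $S$,
$$\sum_s\mathbb E_sc_s(Z)\le\mathbb E\,C(G)+\sum_s\mathbb E_s\omega(G-Z)\le\sum_s\mathbb E_s\omega(G-Z).\qquad\square$$

**Lemma D.2.** *Under Assumption 4.3 with $u_0<\infty$, put*
$$\omega(w)=\sup_{y\ge0}\{h(y+|w|)-h(y)\}.$$
*This function is Lipschitz and satisfies the conditions of Lemma D.1. For all real $v,w$,*
$$h(v+w)\le h(v)+\omega(w).\tag{12}$$
*There is also a measurable function $v(\cdot)$ with $|v(u)|\le u_0$ such that*
$$h(u)=h(v(u))+\omega(u-v(u)).\tag{13}$$

*Proof.* The function $\omega$ is the modulus of continuity of $h$, and $\omega(w)\le\|\psi\|_\infty|w|$. This gives the first assertions and (12).

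For $0\le u\le u_0$, take $v(u)=u$. For $u>u_0$, take
$$v(u)=\inf\{y\in[0,u_0]:\psi(y)\ge\psi(u)\}.$$
Then $\psi\ge\psi(u)$ on $(v(u),u)$, and $\psi\le\psi(u)$ outside $[v(u),u]$. Among intervals of the same length, $(v(u),u)$ therefore has the largest integral of $\psi$. This is (13). Extend $v$ as an odd function. $\square$

*Proof of Theorem 4.4(i).* We use the classical fact that the quantile coupling of two laws on $\mathbb R$ minimizes the expectation of any nonnegative convex function of the difference (Santambrogio, 2015, Theorem 2.9). This coupling is given by a monotone kernel.

Let $G$ be fair. If $u_0=\infty$, then $h$ is convex. Coupling $Z$ and $G$ by quantiles in each group gives $\mathcal E_{\rm lot}\le\mathcal E(G)$.

Otherwise put $\widetilde Z=Z+v(G-Z)$. By (13),
$$\mathcal E(G)=\mathbb Eh(\widetilde Z-Z)+\mathbb E\omega(G-\widetilde Z).\tag{14}$$
In each group, let $Z'$ have the law of $\widetilde Z$ and be coupled with $Z$ by quantiles. The function $\bar h(u)=\int_0^{|u|}\psi(\min(y,u_0))\,dy$ is convex, dominates $h$, and equals $h$ on $[-u_0,u_0]$. Hence
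$$\mathbb Eh(Z'-Z)\le\mathbb E\bar h(Z'-Z)\le\mathbb E\bar h(\widetilde Z-Z)=\mathbb Eh(\widetilde Z-Z).\tag{15}$$

Apply Lemma D.1 to $([\widetilde Z]_n,[G]_n)$, with the rounding of Appendix B. Feed $[Z']_n$ into the resulting kernels. The output $G'_n$ is a fair lottery predictor.

We have $|[G]_n-[\widetilde Z]_n|\le|G-\widetilde Z|+1/n$. Also $\mathbb E|Z'-[Z']_n|\to0$, because $\widetilde Z$ is integrable. Therefore
$$\mathbb E\omega(G_n'-Z')\le\frac1p\,\mathbb E\omega(G-\widetilde Z)+o(1).$$
Combining this with (12), (15) and (14) gives
$$\mathcal E(G_n')\le\mathbb Eh(\widetilde Z-Z)+\frac1p\,\mathbb E\omega(G-\widetilde Z)+o(1)\le\frac1p\,\mathcal E(G)+o(1).$$
Let $n\to\infty$ and take the infimum over $G$. $\square$

## E. Proof of Theorem 4.4(ii)

*Proof.* **Step 1: Construction.** Let group 1 have share $p$. For $\delta\in(0,1)$ and an integer $n\ge1$, put
$$F_j=\delta^{1-j/n}\quad(0\le j\le n),\qquad m_0=\delta,\qquad m_j=F_j-F_{j-1}\quad(1\le j\le n).$$
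In group 1, let $J=j$ with probability $m_j$. In every other group use the same law, except that the mass $\delta$ at $0$ is placed at $n+1$. Let $Z=DJ+\xi$, where $D>2$ and $\xi$ is an independent uniform variable on $(0,1)$.

Shifting the group-1 members with $J=0$ up by $(n+1)D$ gives a deterministic fair predictor. Thus
$$\mathcal E_{\rm fair}\le p\,\delta\,h((n+1)D).\tag{16}$$

Let $G'$ be any fair lottery. Let $J'$ be the point of $\{0,\dots,n+1\}$ nearest to $G'/D$, with ties broken downward. Then $J'$ is fair and stochastically nondecreasing in $J$ within each group. Moreover,
$$\mathcal E(G')\ge h(D/2-1)\,P(J'\ne J).\tag{17}$$

Write $H_j=P(J'\le j)$. Monotonicity gives
$$P_1(J'>j\mid J=j)\ge P_1(J'>j\mid J\le j)\ge(F_j-H_j)_+/F_j.$$
Summing over $j$ yields
$$P_1(J'\ne J)\ge\sum_{j=0}^n\frac{m_j}{F_j}(F_j-H_j)_+.\tag{18}$$

**Step 2: The other groups must move as well.** Take $\delta=2^{-n}$, so that $m_j/F_j\ge1/2$. We show that
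$$P(J'\ne J)\ge\delta(1-\gamma_n),\qquad\gamma_n=2^{-n/2}+\frac4{pn}.\tag{19}$$

We may assume $P(J'\ne J)\le\delta$. Then $P_1(J'\ne J)\le\delta/p$. By (18), some $j\le n/2$ satisfies $F_j-H_j\le4\delta/(pn)$.

Fix $s\ne1$. Monotonicity gives $P_s(J'\le j\mid J=n+1)\le H_j$. Split the event $\{J'\le j\}$ according to whether $J\le j$, $j<J\le n$ or $J=n+1$. This gives
$$H_j\le(F_j-\delta)+P_s(J\le n,\ J'\ne J)+\delta H_j.$$
Since $F_j\le2^{-n/2}$, it follows that
$$P_s(J\le n,\ J'\ne J)\ge\delta-\delta F_j-\frac{4\delta}{pn}\ge\delta(1-\gamma_n).$$

Now let $\theta=P(J'=n+1)$. Then $P_1(J'\ne J)\ge\theta$, and $P_s(J=n+1,\ J'\ne J)\ge(\delta-\theta)_+$ for $s\ne1$. Hence
$$P(J'\ne J)\ge p\theta+(1-p)(\delta-\theta)_++(1-p)\delta(1-\gamma_n).$$
Because $p\le1-p$, the first two terms sum to at least $p\delta$. This proves (19).

**Conclusion.** By (17) and (19), $\mathcal E_{\rm lot}\ge h(D/2-1)\,\delta(1-\gamma_n)$. For fixed $n$, the assumption on $h$ and its monotonicity give $h(D/2-1)/h((n+1)D)\to1$ as $D\to\infty$. Compare with (16), choosing first $n$ and then $D$ large. $\square$

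## F. Proof of Theorem 4.5

*Proof.* **Step 1: Isotonic projection.** Work within group $s$. First suppose that $Z$ and $G$ have finite support, and let $z_1<\dots<z_m$ be the support of $Z$. Define
$$K(z_i,(a,\infty))=\max_{l\le i}\ \min_{r\ge i}\ P_s(G>a\mid z_l\le Z\le z_r).\tag{20}$$

This is the isotonic regression of $i\mapsto P_s(G>a\mid Z=z_i)$ with weights $P_s(Z=z_i)$. It is nondecreasing in $i$ and preserves the weighted mean (Robertson et al., 1988, Chapter 1). As a function of $a$, it is a survival function. Thus $K$ is a monotone kernel whose output $G'$ has the law of $G$. Taking left limits shows that (20) also holds for the events $\{G\ge a\}$.

**Step 2: Maximal inequality.** Let $E=\{G-Z>t\}$ and $\delta=P_s(E)$. Choosing $r=i$ in (20) gives
$$P_s(G'-Z>t\mid Z=z_i)\le\max_{l\le i}P_s(E\mid z_l\le Z\le z_i)=:M(z_i).$$

Fix $y>0$. Take the largest $i$ with $M(z_i)>y$ and an interval $[z_l,z_i]$ attaining the maximum. Repeat among the indices below $l$. This covers $\{M>y\}$ by disjoint intervals, on each of which $E$ has conditional probability above $y$. Hence $P_s(M(Z)>y)\le\delta/y$, and
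$$P_s(G'-Z>t)\le\int_0^1\min(1,\delta/y)\,dy=\Psi(\delta).$$

For the other sign, choosing $l=i$ gives
$$P_s(Z-G'>t\mid Z=z_i)\le\max_{r\ge i}P_s(Z-G>t\mid z_i\le Z\le z_r).$$
The same covering argument applies from the left.

For general laws, repeat Step 6 of Appendix B. In each group the approximating outputs have the law of $[G]_n$, so their limit has the law of $G$. Inequality (5) passes to the limit because $\Psi$ is continuous and nondecreasing. This proves (i).

**Step 3: Upper bound in (ii).** Let $\delta(t)=P(|G-Z|>t)$. Concavity of $\Psi$, applied over groups and signs, gives
$$P(|G'-Z|>t)\le2\Psi(\delta(t)/2).$$
When $\sup h=1$, $dh$ is a probability measure on $[0,\infty)$. Integrating against it and using Jensen's inequality yields
$$\mathcal E(G')\le2\Psi(\mathcal E(G)/2)=\mathcal E(G)\log\{2e/\mathcal E(G)\}.$$
If $G$ is fair, so is $G'$. Thus $\mathcal E_{\rm fair}\le\varepsilon\le1$ implies $\mathcal E_{\rm lot}\le\varepsilon\log(2e/\varepsilon)$.

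**Step 4: Lower bound in (ii).** For small $\varepsilon$, use Step 1 of Appendix E with two groups, $p=1/\log(1/\varepsilon)$ and $\delta=\varepsilon/p$. By (16), $\mathcal E_{\rm fair}\le\varepsilon$.

Let $b=P_2(J'\ne J)$. Then $H_j\le F_j-\delta+b$ for all $j\le n$. Put
$$\sigma_n=\sum_{j=0}^n m_j/F_j=1+n(1-\delta^{1/n}).$$
By (18),
$$P(J'\ne J)\ge p\sigma_n(\delta-b)_++(1-p)b\ge\delta\min(p\sigma_n,1-p).$$
As $n\to\infty$, $\sigma_n\to\log(e/\delta)$. Letting also $D\to\infty$ in (17) shows that the supremum is at least
$$\varepsilon\min\{\log(e/\delta),\ \log(1/\varepsilon)-1\}=(1-o(1))\,\varepsilon\log(1/\varepsilon).\qquad\square$$

## G. Proof of Theorem 4.6

*Proof.* Below, $C$ denotes an absolute constant that may change from line to line.

**1. Order and fairness.** The count $R$ is nondecreasing in the score, and $\widehat K_s$ is monotone. Hence $\widehat G$ is a lottery predictor. By exchangeability, $R$ is uniform on $\{0,\dots,n\}$ in each group. So $\widehat U$ is uniform and independent of the labeled data. Given those data, the law of $\widehat G$ in group $s$ is $n^{-1}\sum_j\widehat K_s(j,\cdot)$, which does not depend on $s$.

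**2. Perturbing ranks.** Let $\mathcal M$ be the class of nondecreasing maps $T:(0,1)\to[0,B]$. Each is an integral of threshold functions, namely $T=\int_0^B\mathbb I\{T>a\}\,da$. Therefore, if $|\tilde u(u)-u|\le\Delta$ for all $u$,
$$\int_0^1|T(\tilde u(u))-T(u)|\,du\le2B\Delta.\tag{21}$$

**3. Uniform convergence.** Let $U=F_S(Z)$, where $F_s$ is the distribution function of the score in group $s$. Put $\bar L(a,y)=L(a,y)-L(0,y)$ and
$$\mathcal L_s(T)=\mathbb E_s\bar L(T(U),Y),\qquad\widehat{\mathcal L}_s(T)=\int_0^1\bar L(T(u),Y_{s,\lceil nu\rceil})\,du.$$

Let $U_{s,1}<\dots<U_{s,n}$ be the values of $U$ in the labeled sample. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality gives $\mathbb E\sup_u|U_{s,\lceil nu\rceil}-u|\le C/\sqrt n$. By (21), the supremum over $\mathcal M$ of
$$\Big|\widehat{\mathcal L}_s(T)-\frac1n\sum_j\bar L(T(U_{s,j}),Y_{s,j})\Big|$$
has expectation at most $Cc_LB/\sqrt n$.

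The threshold representation and Doob's inequality bound the Rademacher complexity of $\mathcal M$ by $2B/\sqrt n$. Symmetrization and Lipschitz contraction then give
$$\mathbb E\sup_{T\in\mathcal M}|\widehat{\mathcal L}_s(T)-\mathcal L_s(T)|\le Cc_LB/\sqrt n.\tag{22}$$

**4. Comparison.** Write the fair lottery $G$ as $T_S(U,V)$, with $T_s(\cdot,v)\in\mathcal M$. Let $K_s(j,\cdot)$ be the law of $T_s(U_j,V)$ rounded down to the grid, where $U_j$ is uniform on $((j-1)/n,j/n)$. These vectors are feasible for (3). With $\bar L$ in place of $L$, their objective is at most
$$\sum_sp_s\mathbb E_V\widehat{\mathcal L}_s(T_s(\cdot,V))+c_LB/n.$$

Let $\widehat T_s(u,v)$ be the $v$-quantile of $\widehat K_s(\lceil nu\rceil,\cdot)$. The corresponding objective of $\widehat K$ is $\sum_sp_s\mathbb E_V\widehat{\mathcal L}_s(\widehat T_s(\cdot,V))$. Optimality and (22) imply
$$\mathbb E\mathcal R(\widehat T_S(U,V))\le\mathcal R(G)+Cc_LB/\sqrt n.$$

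Finally, $|\widehat U-U|\le\|\widehat F_s-F_s\|_\infty+1/(n+1)$, where $\widehat F_s$ is the empirical distribution function of the unlabeled scores. Condition on the samples and seeds and apply (21), then use the DKW inequality. Replacing $U$ by $\widehat U$ costs at most $Cc_LB/\sqrt n$. This proves (ii).

**5. The unrestricted benchmark.** Let $d=\|f-f_0\|_{L_1}$. The profile (2) is $c_L$-Lipschitz, so every predictor of finite risk satisfies
$$|\mathbb Eh(G-Z)-\{\mathcal R(G)-\mathcal R(f_0)\}|\le c_Ld.$$
Theorem 4.4(i), applied to the score $Z=f(\boldsymbol X,S)$, gives
$$\mathcal E_{\rm lot}\le\{\mathcal R_{\rm fair}-\mathcal R(f_0)+c_Ld\}/p.$$

Clipping a fair lottery to $[0,B]$ gives another fair lottery. It does not increase $\mathbb Eh(G-Z)$, because $Z\in[0,B]$. Converting back to risk adds at most $c_Ld$. Part (iii) now follows from (ii) and $1+1/p\le2/p$. $\square$
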